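# On the survival of agents that under-react more than their rivals

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who under-reacts to information survives against a Bayesian on every path. I ask whether an agent who under-reacts more has the same protection against one who under-reacts less. With $K$ models in the support, all sufficiently strong under-reactors survive on every path, whatever the models are, if and only if the rival's updating rule puts weight at least $1-1/K$ on the Bayesian posterior. Below this threshold there are stationary environments in which the rival drives all of them out of the market. Without a bound on the number of models, Bayes' rule is the only rule in the family against which a different rule is always safe.

**Keywords:** market selection, under-reaction, pathwise survival.

**JEL Classification:** D53, D83, G1, G4

## 1 Introduction

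If under-reaction protects an agent against a Bayesian, it is natural to conjecture that more under-reaction protects him against less. The premise is a theorem of Massari (2020, 2026) about the following rule of Epstein (2006) and Epstein et al. (2010).

**Definition 1.** *An agent updates with parameter $a\in(0,1]$ if his weights on the models follow*
$$\mu_t=(1-a)\mu_{t-1}+a\,BU(\mu_{t-1};\sigma_t),$$
*where $BU(\mu;s)$ is the Bayesian update of $\mu$ after state $s$.*

Massari shows that, on any finite support, such an agent survives against a Bayesian ($a=1$) on every path. The Bayesian has no such guarantee. If the argument could be iterated, every degree of under-reaction would be dominated by a stronger one.

Existing results do not say whether it can. With i.i.d. data, Bervoets et al. (2025) show that long-run predictions approach the best mixture of the models as $a\to0$; Dindo and Massari (2020) study a related market mechanism. Bottazzi and Giachini (2022) find that traders who choose their bias strategically choose a strong one. On the other side, Bottazzi et al. (2023) find, partly numerically, that averaging models can lose its advantage when the truth is Markov. These results all assume a data generating process. Orseau et al. (2017), who call the rule Soft-Bayes, give bounds that hold on every path. Their benchmarks are models and mixtures of models, however, and for fixed $a$ their bound against mixtures allows a loss linear in time.

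In this paper I determine how far the argument can be iterated. Let the rival's parameter be $\rho$, and let the support have $K$ models.

- If $\rho\ge1-1/K$, every sufficiently strong under-reactor survives on every path (Theorem 1).
- If $\rho<1-1/K$, there are a support and a stationary ergodic truth under which every sufficiently strong under-reactor vanishes (Theorem 2). With two models the threshold is $1/2$ for *every* support (Proposition 2).
- For each $\rho<1$ there is a single finite support on which each of the other rules vanishes against the rival on some path (Theorem 3).

Massari's proof compares the agent with each model separately. That is enough against a Bayesian, who never beats the best model. An under-reacting rival can beat every model, and even every fixed mixture, at an exponential rate. The proof here instead averages the comparison over the models on which the rival is ahead, a set that changes along the path.

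The accounting identity I start from is an exact form of the concavity step in Massari (2020, Lemma 2) and Orseau et al. (2017, Theorem 1). It resembles the pathwise decompositions of Pal and Wong (2013). Wong (2015) studies a similar domination order for portfolios that are functions of the current market weights, which excludes the path-dependent rules considered here. The use of a potential function comes from online learning (Cesa-Bianchi and Lugosi, 2006).

## 2 The model

The economy is that of Massari (2020), except that both agents may under-react. At each date $t\ge1$ a state $\sigma_t$ in a finite set $S$ occurs. A path is $\sigma=(\sigma_1,\sigma_2,\dots)$, and $\sigma^t$ denotes its first $t$ states. An agent $A$ and a rival $R$ trade in complete markets. They maximize discounted subjective expected utility with a common discount factor.

**A1** Each utility $u_i$ is $C^1$, increasing and strictly concave, with $u_i'(c)\to\infty$ as $c\to0$.

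**A2** The aggregate endowment lies between two positive constants.

**A3** Every model gives positive probability to every state, and the true law gives positive probability to every finite history.

### 2.1 Beliefs

The agents share a *support* $\Theta$ of $K\ge2$ distinct i.i.d. models $\pi_\theta$. For $w\in\Delta(\Theta)$ let $\pi_w=\sum_\theta w(\theta)\pi_\theta$, and let $\bar\pi$ be the uniform mixture. Each $\pi_w$ is extended to sequences of states as an i.i.d. law. Set
$$\Lambda=\max_{\theta,\theta',s}\pi_\theta(s)/\pi_{\theta'}(s).$$
A state is *informative* if the models do not all give it the same probability.

**Definition 2.** *Agent $A$ has parameter $\alpha$ and weights $\mu_t$. The rival has parameter $\rho$ and weights $\nu_t$. Their forecasts of the realized state are $x_t=\pi_{\mu_{t-1}}(\sigma_t)$ and $y_t=\pi_{\nu_{t-1}}(\sigma_t)$, so that*
$$\frac{\mu_t(\theta)}{\mu_{t-1}(\theta)}=1-\alpha+\alpha\frac{\pi_\theta(\sigma_t)}{x_t},\qquad \frac{\nu_t(\theta)}{\nu_{t-1}(\theta)}=1-\rho+\rho\frac{\pi_\theta(\sigma_t)}{y_t}.$$
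*Their beliefs are $p^A(\sigma^t)=\prod_{\tau\le t}x_\tau$ and $p^R(\sigma^t)=\prod_{\tau\le t}y_\tau$.*

The priors $\mu_0,\nu_0$ have full support and are otherwise arbitrary. In particular, all the numbered results hold with a common prior.

### 2.2 Accuracy and survival

Relative accuracy is measured by $Z_t=\ln\big(p^A(\sigma^t)/p^R(\sigma^t)\big)$.

**Definition 3.** *An agent **vanishes** on a path if his consumption tends to zero, and **survives** otherwise. The parameter $\alpha$ is **safe against** $\rho$ on $\Theta$ if $A$ survives on every path. Agent $A$ **settles** on $\theta$ if $\sum_t(x_t-\pi_\theta(\sigma_t))^2<\infty$, and likewise for $R$.*

The link between accuracy and survival is standard (Sandroni, 2000; Blume and Easley, 2006).

**Proposition 1.** *In equilibrium, along any sequence of histories, $A$'s consumption tends to zero if and only if $Z_t\to-\infty$, and $R$'s does if and only if $Z_t\to+\infty$.*

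*Proof.* The first-order conditions make $u_R'(c_t^R)/u_A'(c_t^A)$ a constant multiple of $e^{Z_t}$. By A1 and A2, both marginal utilities are bounded away from zero and the smaller one is bounded above. Each diverges exactly when the corresponding consumption tends to zero. ∎

## 3 Relative accuracy of $p^A$ and $p^R$

Two lemmas explain the threshold. All proofs for this section are in the Appendix. For $r>0$ let
$$\phi_a(r)=\tfrac1a\ln(1-a+ar)-\ln r\quad(0<a\le1),\qquad \phi_0(r)=r-1-\ln r.$$
Differentiation gives
$$\phi_a(r)=\int_1^r\frac{z-1}{z}\cdot\frac{1-a}{1-a+az}\,dz.\tag{1}$$
Thus $\phi_a\ge0$, $\phi_1=0$, and $\phi_a(r)$ is strictly decreasing in $a$ when $r\ne1$. On $[1/\Lambda,\Lambda]$ we have $\phi_a\le\Lambda$, and for $a<1$ the function $\phi_a(r)$ lies between two positive multiples of $(r-1)^2$. Define
$$g^A_t(\theta)=\phi_\alpha\big(\pi_\theta(\sigma_t)/x_t\big),\qquad g^R_t(\theta)=\phi_\rho\big(\pi_\theta(\sigma_t)/y_t\big),$$
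$$D_t(\theta)=Z_t+\tfrac1\alpha\ln\mu_t(\theta)-\tfrac1\rho\ln\nu_t(\theta).$$
When both agents put almost all their weight on $\theta$, $D_t(\theta)$ is essentially $A$'s lead.

**Lemma 1.** *On every path,*
$$D_t(\theta)-D_{t-1}(\theta)=g_t^A(\theta)-g_t^R(\theta),\qquad \nu_t(\theta)\le e^{\rho(Z_t-D_t(\theta))},\qquad Z_t\ge\min_\theta D_t(\theta)-\frac{\ln K}{\rho}.$$

Against a Bayesian, $g^R=0$. Every $D_t(\theta)$ is then nondecreasing and $Z_t$ is uniformly bounded below, which is Massari's Theorem 1 up to the constant. For $\rho<1$ an individual $D_t(\theta)$ can fall, but suitable averages cannot. For $k>1$ and $\alpha,\rho\in(0,1)$, consider the condition
$$\frac{\rho}{1-\rho}>k-1+\Lambda(\Lambda+k-1)\frac{\alpha}{1-\alpha}.\tag{$C_k$}$$

**Lemma 2.** *Under $(C_k)$ there is $q<1$ such that, in every period,*
$$\sum_\theta w(\theta)g_t^R(\theta)\le q\sum_\theta w(\theta)g_t^A(\theta)\qquad\text{for all }w\in\Delta(\Theta)\text{ with }w\ge\nu_{t-1}/k.$$

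Uniform weights always qualify when $k=K$. Moreover, $(C_K)$ holds for small $\alpha$ exactly when $\rho>1-1/K$. The main result covers this range and its endpoint.

**Theorem 1.** *For every support there is $\alpha_\Theta>0$ with the following property. Let $\alpha,\rho\in(0,1)$ satisfy either*

*(a) condition $(C_K)$, or*

*(b) $\rho\ge1-1/K$ and $\alpha\le\alpha_\Theta$.*

*Then on every path either $\limsup Z_t=+\infty$, or $Z_t$ is bounded and the two agents settle on the same model.*

The threshold is attained by the following *coin support*. In each period one of $K$ coins is drawn uniformly and tossed. Model $\theta$ says that coin $\theta$ is biased and the others are fair. For a fixed $\varepsilon\in(0,1)$,
$$\pi_\theta(i,\pm)=\frac{1\pm\varepsilon\mathbf 1\{i=\theta\}}{2K},\qquad i,\theta\in\{1,\dots,K\}.$$

**Theorem 2.** *On the coin support, let $\rho<1-1/K$. There are $\alpha_0>0$, a periodic path, and a stationary ergodic law $P$ satisfying A3 such that, for every $\alpha\le\alpha_0$, $\limsup Z_t/t<0$ both on that path and $P$-almost surely.*

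A larger support defeats all other parameters, small or not.

**Theorem 3.** *For every $\rho\in(0,1)$ there is a finite support such that, for every $\alpha\in(0,1]\setminus\{\rho\}$, $\limsup Z_t/t<0$ on some path.*

With two models, the threshold is the same for all supports, and the lower bound can be made uniform.

**Proposition 2.** *Take any support with $K=2$.*

*(i) Under $(C_2)$, $\inf_{t,\sigma}Z_t>-\infty$.*

*(ii) Let $P_\delta$ be the stationary Markov chain that repeats the current state with probability $1-\delta$ and otherwise draws from $\bar\pi$. If $\rho<1/2$ and $\delta>0$ is small enough, then $\limsup Z_t/t<0$ $P_\delta$-almost surely for all sufficiently small $\alpha$.*

With three models a uniform bound can fail, however close the rival is to Bayes. This is why Theorem 1 is stated with a limit superior.

**Proposition 3.** *For every $\rho\in(0,1)$ there is a support with three models on which $\inf_{t,\sigma}Z_t=-\infty$ for all sufficiently small $\alpha$.*

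## 4 Agents' survival

I now translate these results into market outcomes. A1–A3 are assumed, and supports range over all finite state spaces.

**Theorem 4.** *Fix $K\ge2$ and $\rho\in(0,1]$. The following are equivalent:*

*(i) on every support with $K$ models, all sufficiently small $\alpha$ are safe against $\rho$;*

*(ii) $\rho\ge1-1/K$.*

*Proof.* Under (ii), $Z_t\to-\infty$ is excluded by Theorem 1 if $\rho<1$, and by Lemma 1 if $\rho=1$. If (ii) fails, Theorem 2 gives a path on which $Z_t\to-\infty$ for all small $\alpha$. Apply Proposition 1. ∎

The second result is a converse to Massari's theorem.

**Theorem 5.** *Let $\alpha\ne\rho$ lie in $(0,1]$. Then $\alpha$ is safe against $\rho$ on every finite support if and only if $\rho=1$.*

*Proof.* Combine Proposition 1 with Lemma 1 for $\rho=1$, and with Theorem 3 for $\rho<1$. ∎

### Discussion

A rough calculation shows where $1-1/K$ comes from. Suppose that model $i$ differs from the others by a small relative amount $\varepsilon$ on the realized state, and that the others agree. Since $\phi_a(r)\approx(1-a)(r-1)^2/2$, a rival who believes model $i$ collects $\sum_\theta g^R\approx(1-\rho)(K-1)\varepsilon^2/2$. A very slow agent with uniform weights collects $\sum_\theta g^A\approx\frac{K-1}{K}\varepsilon^2/2$. The two amounts agree when $1-\rho=1/K$. Lemma 2 shows that no configuration requires a higher threshold, and Theorem 2 shows that this one can recur indefinitely.

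At or above the threshold, Theorem 1 gives more than survival. On any path where the rival does not settle, his consumption comes arbitrarily close to zero.

The proof of Theorem 3 also shows that priors can matter forever. Of two agents with the same $\rho<1$ and different full-support priors, one can drive out the other. This is impossible between Bayesians on a finite support.

### 4.1 Example

Take Massari's example, with two states and two models that give the first state probabilities $.4$ and $.7$. Here $\Lambda=2$, and $(C_2)$ reads
$$\frac\rho{1-\rho}>1+\frac{6\alpha}{1-\alpha}.$$
His agent with $\alpha=.2$ therefore keeps consumption bounded away from zero, on every path, against any rival with $\rho>5/7$. Sufficiently slow agents survive on every path against any $\rho\ge1/2$. A rival with $\rho=.49$ drives all sufficiently slow agents out when the truth is a persistent enough Markov chain in which the first state has frequency $.55$.

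## 5 Conclusion

The pathwise case against Bayes' rule extends to every rule that keeps at most a fraction $1/K$ of its previous beliefs. Against rivals who keep more, extreme under-reaction can lead to extinction. The exact threshold for a given support with three or more models remains open, as does the largest safe value of $\alpha$.

## 6 Appendix

I write $\gamma=1-\rho$, and $\Delta$ for the change in a quantity. The letters $c,C$ denote positive constants that may change from line to line.

One elementary bound is used repeatedly. Each of $A$'s weights grows by a factor of at most $e^{\alpha\Lambda}$ per period. Hence, on any block of $T$ consecutive periods,
$$\sum_{t\in\text{block}}\ln x_t\le\max_w\ln\pi_w(\text{block})+\alpha\Lambda T^2.\tag{2}$$

### Proof of Lemma 1

By Definition 2,
$$\ln x_t+\tfrac1\alpha\Delta\ln\mu(\theta)=\ln\pi_\theta(\sigma_t)+g_t^A(\theta),\qquad \ln y_t+\tfrac1\rho\Delta\ln\nu(\theta)=\ln\pi_\theta(\sigma_t)+g_t^R(\theta).\tag{3}$$
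Subtracting gives the first claim. The second follows from $\mu_t(\theta)\le1$. For the third, apply the second to a model with $\nu_t(\theta)\ge1/K$. ∎

### Proof of Lemma 2

Drop the time indices, and put $\ell_\theta=\pi_\theta(\sigma_t)$ and $b=1-1/k$. Since $w\ge(1-b)\nu$, we can write $w=(1-b)\nu+bw'$ with $w'\in\Delta(\Theta)$. Let
$$\psi(z)=\ln\big((1-b)y+bz\big),\qquad J(v)=\psi(v\cdot\ell)-\sum_\theta v(\theta)\psi(\ell_\theta).$$
By strict concavity, $J(v)\ge0$ for $v\in\Delta(\Theta)$, with equality only if $\ell$ is constant on the support of $v$.

Since $\psi(\nu\cdot\ell)=\ln y$ and $\psi(w'\cdot\ell)=\ln(w\cdot\ell)$,
$$\sum_\theta w(\theta)\psi(\ell_\theta)=(1-b)\big(\ln y-J(\nu)\big)+b\big(\ln(w\cdot\ell)-J(w')\big).$$
Also $\phi_b(\ell_\theta/y)=(\psi(\ell_\theta)-\ln y)/b-\ln(\ell_\theta/y)$. Substituting yields the identity
$$\sum_\theta w(\theta)\Big[\phi_0\Big(\frac{\ell_\theta}{x}\Big)-\phi_b\Big(\frac{\ell_\theta}{y}\Big)\Big]=\phi_0\Big(\frac{w\cdot\ell}{x}\Big)+\frac{1-b}{b}J(\nu)+J(w')\ \ge0.\tag{4}$$

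Write $\hat a=a/(1-a)$, so that the last factor in (1) is $1/(1+\hat az)$. Condition $(C_k)$ gives $\hat\rho>\hat b=k-1$. Comparing integrands on $[1/\Lambda,\Lambda]$,
$$\phi_\rho\le\frac{\Lambda+k-1}{\Lambda+\hat\rho}\,\phi_b,\qquad \phi_0\le(1+\Lambda\hat\alpha)\,\phi_\alpha.\tag{5}$$
By (4) and (5), the claim holds with $q=(\Lambda+k-1)(1+\Lambda\hat\alpha)/(\Lambda+\hat\rho)$. The inequality $q<1$ is exactly $(C_k)$. ∎

### Proof of Theorem 1

Fix a path with $\sup_tZ_t<\infty$. In case (a), apply Lemma 3 below with $k=K$.

In case (b), take $k=K-\frac12$. Since $\hat\rho\ge K-1$, we can choose $\alpha_\Theta$, depending only on the support, so that $(C_k)$ holds and Lemma 4 below applies. If only finitely many informative states occur, $Z_t$ is eventually constant and the conclusion is immediate. Otherwise Lemma 4 and the upper bound on $Z_t$ give $\max_\theta D_t(\theta)\to\infty$, and Lemma 3 applies. ∎

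**Lemma 3.** *Assume $(C_k)$, and fix a path with $M=\sup_tZ_t<\infty$. Suppose that $k=K$, or that $k>K-1$ and $\max_\theta D_t(\theta)\to\infty$. Then $Z_t$ is bounded and both agents settle on the same model.*

*Proof.* Take $q$ from Lemma 2. Choose $\kappa\in(0,\rho]$ so small that $c_0=e^{-\kappa\Lambda}-qe^{\kappa\Lambda}>0$. Define
$$W(z)=\min\{1,e^{-\kappa(z-M)}\},\qquad U(z)=-\int_z^\infty W,\qquad V_t=\sum_\theta U(D_t(\theta)),$$
and write $W_t(\theta)=W(D_t(\theta))$. The function $U$ is an increasing bijection from $\mathbb R$ to $(-\infty,0)$.

Lemma 1 and $\kappa\le\rho$ give $\nu_t(\theta)\le W_t(\theta)$. Under either hypothesis, $\sum_\theta W_t(\theta)\le k$ for all large $t$. For such $t$, the normalization of $W_t$ is therefore at least $\nu_t/k$, and Lemma 2 gives
$$\sum_\theta W_t(\theta)g^R_{t+1}(\theta)\le q\sum_\theta W_t(\theta)g^A_{t+1}(\theta).\tag{6}$$
The function $\ln W$ is $\kappa$-Lipschitz, and $|\Delta D(\theta)|\le\Lambda$. The mean value theorem and (6) then give
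$$V_{t+1}-V_t\ge\sum_\theta W_t(\theta)\big[e^{-\kappa\Lambda}g^A_{t+1}(\theta)-e^{\kappa\Lambda}g^R_{t+1}(\theta)\big]\ge c_0\sum_\theta W_t(\theta)g^A_{t+1}(\theta).\tag{7}$$
So $V_t$ is eventually nondecreasing. Since $U(D_t(\theta))\ge V_t$, every $D_t(\theta)$ is bounded below. By Lemma 1, so is $Z_t$.

As $V_t<0$, (6) and (7) also give
$$\sum_t\sum_\theta W_t(\theta)\big(g^A_{t+1}(\theta)+g^R_{t+1}(\theta)\big)<\infty.$$
Each sequence $U(D_t(\theta))$ thus has bounded variation, so each $D_t(\theta)$ converges in $(-\infty,+\infty]$. At least one limit is finite, because $\min_\theta D_t(\theta)\le M+\rho^{-1}\ln K$. For that model, $W_t(\theta)$ is bounded away from zero, so $g^A_t(\theta)$ and $g^R_t(\theta)$ are summable. Both agents therefore settle on it. ∎

The next lemma handles the endpoint $\rho=1-1/K$, where (4) can hold with equality.

**Lemma 4.** *Let $\bar D_t=\frac1K\sum_\theta D_t(\theta)$, and let $N_t$ count the informative states up to date $t$. There are $B,\alpha_1>0$, depending only on the support, such that if $\rho\ge1-1/K$ and $\alpha\le\alpha_1$, then on every path*
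$$\bar D_t+B\alpha Z_t\ge\bar D_0+\alpha N_t-1.$$

*Proof.* Uninformative states change none of these quantities, so delete them. Assume $\alpha\le1/2$. All constants below depend only on the support.

Let $\Gamma(\mu,\nu,s)$ be the quantity in (4) for uniform $w$ and $b=1-1/K$. Write $\Gamma_t=\Gamma(\mu_{t-1},\nu_{t-1},\sigma_t)$. We have $\phi_\rho\le\phi_b$, and the second inequality in (5) gives $\phi_\alpha\ge\phi_0-C_0\alpha$. Hence
$$\bar D_t-\bar D_{t-1}\ge\Gamma_t-C_0\alpha.$$

*Step 1: the zeros of $\Gamma$.* Here $w'(\theta)=(1-\nu(\theta))/(K-1)$, which has full support unless $\nu$ is a point mass. Since $s$ is informative, (4) shows that $\Gamma=0$ requires the following for some model $i$: $\nu(i)=1$, all models other than $i$ agree on $s$, and $\mu(i)=1/K$.

For a small $\zeta>0$, call period $t$ *critical for $i$* if:

- $\nu_{t-1}(i)>1-\zeta$;
- all models other than $i$ agree on $\sigma_t$;
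- $d_t=\mu_{t-1}(i)-1/K$ satisfies $|d_t|<1/(2K)$.

In such a period $1-\mu_{t-1}(i)\ge1/4$, so $g^A_t(i)\ge c$, whereas $g^R_t(i)\le C\zeta^2$. Fix $\zeta<1/(1+\Lambda)$ small enough that $\Delta D(i)\ge c_1>0$ in these periods. The first term on the right of (4) also gives $\Gamma_t\ge c\,d_t^2$ in them.

The critical configurations form an open set containing all zeros of $\Gamma$. By compactness, $\Gamma_t\ge\eta>0$ in every non-critical period.

*Step 2: runs of critical periods.* After a period critical for $i$, every other model has rival's weight at most $\Lambda\zeta<1-\zeta$. Consecutive critical periods are therefore critical for the same $i$.

Take a run of $n$ such periods, and let $X$ be the absolute difference between its first and last $d_t$. Over the run,
$$\Delta\ln\mu(i)\le2KX+\alpha\Lambda,\qquad \Delta\ln\nu(i)\ge-\ln(2\Lambda).$$
By the definition of $D(i)$, and since $\rho\ge1/2$,
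$$\Delta Z\ge c_1n-C_1(1+X/\alpha).$$
Within the run $|d_{t+1}-d_t|\le\alpha$, so $|d_{t+1}^3-d_t^3|\le\frac32\alpha(d_t^2+d_{t+1}^2)$. Summing, and using $|a^3-a'^3|\ge|a-a'|^3/4$, gives $X^3/4\le3\alpha\sum d_t^2$. Thus $\sum\Gamma_t\ge c_2X^3/\alpha$.

Set $B=(C_0+1)/c_1$ and $F_t=\bar D_t+B\alpha Z_t$. Over the run,
$$\Delta F\ge\alpha n+c_2X^3/\alpha-BC_1X-BC_1\alpha\ge\alpha n-C_2\sqrt\alpha,$$
where the last step minimizes over $X\ge0$.

*Step 3: summation.* In a non-critical period, for small $\alpha$,
$$\Delta F\ge\eta-C_0\alpha-B\alpha\ln\Lambda\ge\alpha+C_2\sqrt\alpha.$$
Every maximal run of critical periods in $\{1,\dots,t\}$, except possibly the first, follows a non-critical period. Hence $F_t-F_0\ge\alpha N_t-C_2\sqrt\alpha$, which gives the claim for small $\alpha$. ∎

### Proof of Theorem 2

Measure probabilities in units of $1/(2K)$. This changes neither the weights nor $Z_t$. Put
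$$h_+=\ln\frac{1+\varepsilon}{1+\gamma\varepsilon},\quad h_-=\ln\frac{1-\gamma\varepsilon}{1-\varepsilon},\quad \lambda=\frac{h_+}{h_-},\quad f(z)=\ln(1+z\varepsilon)+\lambda\ln(1-z\varepsilon).$$
The function $f$ is strictly concave and $f(\gamma)=f(1)$, so it is strictly increasing on $[0,\gamma]$. Since $\gamma>1/K$, it follows that $f(1)>f(1/K)$.

*Round $i$* consists of $n$ heads $(i,+)$ followed by $m=\lfloor\lambda n\rfloor$ tails $(i,-)$. A *cycle* consists of rounds $1,\dots,K$ and has length $T=K(n+m)$. Constants do not depend on $n$ or on the current weights.

*Fixed mixtures.* By concavity,
$$\ln\pi_w(\text{cycle})\le n\sum_if(w(i))+C\le Knf(1/K)+C.\tag{8}$$

*The rival.* In round $i$, let $v=\ln\frac{\nu(i)}{1-\nu(i)}$. State $(i,\pm)$ changes $v$ by
$$\ln\Big(1\pm\frac{\rho\varepsilon}{1\pm\gamma\varepsilon\nu(i)}\Big)\in\big[\pm h_\pm,\ \pm h_\pm+Ce^{-v}\big].$$
Suppose the round starts with $v\ge0$. Then $v\ge jh_+$ after $j$ heads, and $v\ge(m-j)h_-$ after $j$ tails. The sum of $e^{-v}$ over the round is therefore at most $C$, and $v_{\rm end}\le v_{\rm start}+C$.

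The updated value of $\nu(i)$ is an increasing function of its previous value. So from any starting point, $v_{\rm end}\le\max\{v_{\rm start},0\}+C$. Hence the round multiplies $1-\nu(i)$ by at least $c$. It multiplies each $\nu(j)$, $j\ne i$, by that same factor.

Define
$$\Psi_t=\sum_{\tau\le t}\ln y_\tau+\frac1\rho\sum_\theta\ln\nu_t(\theta).$$
Use (3) and $g^R\ge0$ for model $i$, and the preceding bound for the other models. Round $i$ then raises $\Psi$ by at least $nf(1)-C$, and a cycle raises it by at least $Knf(1)-C$.

*Comparison.* Let $Y_t=\sum_{\tau\le t}\ln x_\tau-\Psi_t$, so that $Y_t\ge Z_t$. By (2) and (8), a cycle changes $Y$ by at most
$$-Kn\big(f(1)-f(1/K)\big)+C+\alpha\Lambda T^2.$$
Choose $n$, and then $\alpha_0$, so that this is at most $-1$ for $\alpha\le\alpha_0$. Repeating the cycle gives the periodic path.

For $P$, draw independent blocks of length $T$. Each is the cycle with probability $1-\delta$, and is uniform on $S^T$ otherwise. No block raises $Y$ by more than $T(1+K/\rho)\ln\Lambda$. For small $\delta>0$, the strong law of large numbers gives $\limsup Y_t/t<0$ almost surely. Starting at a uniformly chosen position in the first block makes the law stationary and ergodic, and does not affect this conclusion. ∎

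### Proof of Theorem 3

Keep $\varepsilon,h_\pm,\lambda$ and $f$ from the preceding proof. Note that $f(1)=f(\gamma)>f(0)=0$.

*Step 1: the support.* Let $z_+=1+\delta$ and $z_-=1-\delta(1-\gamma\varepsilon)/\lambda$. For small $\delta>0$,
$$\begin{aligned}
a_1&=(1/z_+-1)+\lambda(1/z_--1)<0,\\
a_2&=\ln\frac{\gamma(1+\varepsilon)+\rho z_+}{1+\gamma\varepsilon}+\lambda\ln\frac{\gamma(1-\varepsilon)+\rho z_-}{1-\gamma\varepsilon}<0,\\
a_3&=f(1)-\ln z_+-\lambda\ln z_->0.
\end{aligned}$$
Indeed, $a_1$ and $a_2$ vanish at $\delta=0$, with derivatives $-\gamma\varepsilon$ and $-\rho\gamma\varepsilon/(1+\gamma\varepsilon)$. Fix such a $\delta<1/2$. Then fix $L\ge2$ so large that
$$a_4=(L-1)a_1+\Big(\frac{1+\varepsilon}{z_+}-1\Big)+\lambda\Big(\frac{1-\varepsilon}{z_-}-1\Big)<0.$$

The states are $(i,\pm)$ for $i\le L$, together with $\uparrow$ and $\downarrow$. There are $L$ coin models $\theta$ and one further model $*$:
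$$\pi_\theta(i,\pm)=\frac{1\pm\varepsilon\mathbf 1\{i=\theta\}}{4L},\quad \pi_\theta(\uparrow)=\pi_\theta(\downarrow)=\frac14,\qquad \pi_*(i,\pm)=\frac{z_\pm}{4L},\quad\pi_*(\downarrow)=\frac18.$$
The remaining mass $\pi_*(\uparrow)$ exceeds $1/4$. Nothing so far depends on $\alpha$ or on the priors.

*Step 2: separating the agents.* I claim that an opening stretch of arrows can bring $\mu(*)$ arbitrarily close to one and, at the same time, $\nu(*)$ arbitrarily close to zero. Arrows leave the ratios among the coin models unchanged.

Let $r_s=4\pi_*(s)$ for an arrow $s$. Consider an agent with parameter $a$ whose log odds on $*$ are $v$. Arrow $s$ changes $v$ by an amount of fixed sign, bounded away from zero, which equals $\ln(1-a+ar_s)+O(e^v)$. The errors sum to $O(1)$ while $v$ stays below a fixed level. So after $N$ states $\downarrow$, it takes $\tau(a)N+O(1)$ states $\uparrow$ to bring $v$ up to zero, where
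$$\tau(a)=\frac{-\ln(1-a+ar_\downarrow)}{\ln(1-a+ar_\uparrow)}=\frac{-\ln r_\downarrow-\phi_a(r_\downarrow)}{\ln r_\uparrow+\phi_a(r_\uparrow)}.$$
By (1), $\tau$ is strictly increasing.

If $\alpha<\rho$, fix $\tau'\in(\tau(\alpha),\tau(\rho))$ and use $N$ states $\downarrow$ followed by $\lfloor\tau'N\rfloor$ states $\uparrow$. As $N\to\infty$, $A$'s log odds tend to $+\infty$ and $R$'s to $-\infty$. If $\alpha>\rho$, apply the same argument to the odds against $*$, with the arrows exchanged.

*Step 3: the rival keeps switching.* After the opening stretch only coin states occur. Measure their probabilities in units of $1/(4L)$. Write $\nu_t(\theta)\propto\nu_0(\theta)e^{\xi_\theta}$ for all models, where $\xi_1=\dots=\xi_L=0$ at the end of the opening stretch and each later period adds
$$\ln\frac{\gamma y_t+\rho\pi_\theta(\sigma_t)}{\gamma y_t+\rho}$$
to $\xi_\theta$.

Play rounds $1,\dots,L$ cyclically. Round $i$ consists of $n$ heads on coin $i$, followed by tails until $\xi_i\le0$. Only $\xi_i$ and $\xi_*$ change during it. Each head raises $\xi_i$, and each tail lowers it, by an amount in $[c,C]$. Thus $\xi_1,\dots,\xi_L\in[-C,0]$ between rounds. A round lasts at most $Cn$ periods, and $\xi_*$ moves by at most $C'n$ during it. The constants depend on the support and $\nu_0$, but not on $n$ or $N$.

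Suppose a round starts with $\xi_*\le-C'n$. Then $1-\nu(i)\le Ce^{-\xi_i}$ throughout it. The sum of $e^{-\xi_i}$ over the round is bounded by two geometric series. So $y_t=\pi_i(\sigma_t)$ up to errors whose absolute values sum to at most $C$. Consequently:

- the round has $\lambda n+O(1)$ tails;
- $\xi_*$ changes by $a_2n+O(1)$;
- $\ln(p^R/\pi_*)$ changes by $a_3n+O(1)$.

For large $n$, the condition $\xi_*\le-C'n$ is therefore preserved from round to round, and $\ln(p^R/\pi_*)$ grows linearly. Since $a_4<0$, a large $n$ also ensures that, for every coin model $\theta$ and every cycle,
$$\sum_{t\in\text{cycle}}\Big(\frac{\pi_\theta(\sigma_t)}{\pi_*(\sigma_t)}-1\Big)=a_4n+O(1)\le-1.\tag{9}$$
Fix such an $n$.

*Step 4: agent $A$ stays with $*$.* Over a cycle, $\ln(\mu(\theta)/\mu(*))$ changes by
$$\sum_{t\in\text{cycle}}\ln\frac{(1-\alpha)x_t+\alpha\pi_\theta(\sigma_t)}{(1-\alpha)x_t+\alpha\pi_*(\sigma_t)}.$$
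This is continuous in the starting weights on the closed simplex. At $\mu(*)=1$ it is at most $-\alpha$, by (9) and $\ln(1+z)\le z$.

Only finitely many different cycles can occur. Hence there is $\eta>0$ such that, whenever all the ratios $\mu(\theta)/\mu(*)$ are at most $\eta$, a cycle multiplies each of them by at most $e^{-\alpha/2}$. From such a start, $\mu_t(*)\to1$ geometrically, and $\ln(p^A/\pi_*)$ is bounded.

By Step 2, the starting conditions of Steps 3 and 4 can be met together. On the resulting path $Z_t$ falls linearly. ∎

Steps 3 and 4 do not use $\alpha\ne\rho$. Taking their starting weights as priors proves the remark about priors in Section 4.

### Proof of Proposition 2

*(i)* Condition $(C_2)$ implies $\alpha<\rho$. By Lemma 2, $\bar D_t=(D_t(1)+D_t(2))/2$ is nondecreasing. I claim that, for a large constant $H$, $D(1)$ cannot fall in a period that starts with
$$D(2)-D(1)=\frac1\alpha\ln\frac{\mu(2)}{\mu(1)}-\frac1\rho\ln\frac{\nu(2)}{\nu(1)}>H.$$

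Let the state $s$ be informative. If $\mu(2)\ge\nu(2)$, then $\pi_1(s)/y$ lies between $1$ and $\pi_1(s)/x$, so $g^A(1)\ge g^R(1)$ by (1).

If $\mu(2)<\nu(2)$, then $(\frac1\alpha-\frac1\rho)\ln\frac{\mu(2)}{\mu(1)}>H$, so $\mu(2)$ is close to one. With $r=\pi_1(s)/\pi_2(s)$, $g^A(1)$ is then close to $\phi_\alpha(r)$, while $g^R(1)\le\phi_\rho(r)<\phi_\alpha(r)$. As $S$ is finite, one $H$ serves for all states.

Thus $D(1)$ cannot fall while it is below $\bar D_0-H/2$. It follows that
$$D_t(1)\ge\min\{D_0(1),\ \bar D_0-H/2-\Lambda\}.$$
The same argument applies to model 2, and Lemma 1 completes the proof.

*(ii)* Let
$$Q_t=\ln\frac{p^R(\sigma^t)}{\bar\pi(\sigma^t)}+\frac1{2\rho}\ln\big(\nu_t(1)\nu_t(2)\big)\le\ln\frac{p^R(\sigma^t)}{\bar\pi(\sigma^t)}.$$
The increment of $Q$ extends continuously to the closed simplex, and is zero in uninformative states. When $\nu(1)=1$ and $s$ is informative, it equals
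$$\tfrac12\big[\phi_\rho(r)-\phi_{1/2}(r)\big]>0,\qquad r=\pi_2(s)/\pi_1(s).$$
The case $\nu(2)=1$ is symmetric. So there is $H$ such that $\Delta Q\ge c$ in every informative period that starts with $|\ln(\nu(1)/\nu(2))|\ge H$.

During a spell of one informative state, these log odds move monotonically by at least $c$ per period. Each spell therefore contains at most $C$ periods with log odds in $(-H,H)$. Spells start with frequency at most $\delta$, and the frequency of informative states is positive and independent of $\delta$. For small $\delta$ it follows that, almost surely,
$$\liminf\tfrac1t\ln\big(p^R(\sigma^t)/\bar\pi(\sigma^t)\big)\ge c_3>0.$$

Fix such a $\delta$. Applying (2) and the ergodic theorem to blocks of length $T$ gives, almost surely,
$$\limsup\frac1t\ln\frac{p^A(\sigma^t)}{\bar\pi(\sigma^t)}\le E\,\mathrm{KL}(\hat P_T\|\bar\pi)+\alpha\Lambda T,$$
where $\hat P_T$ is the empirical distribution of one block. The expectation tends to zero as $T\to\infty$, by bounded convergence. For large $T$ and all sufficiently small $\alpha$, the right side is below $c_3$. ∎

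### Proof of Proposition 3

Take three states $s_1,s_2,s_3$, a small $\varepsilon$, and $\eta=\varepsilon^{3/2}$. In units of $1/3$, let
$$\pi_1=(1+\varepsilon,1-\varepsilon,1),\quad\pi_2=(1-\varepsilon,1+\varepsilon,1),\quad\pi_3=(1-\eta,1-\eta,1+2\eta).$$
Up to a date $T$ divisible by $2n$, the path alternates spells of $n$ states $s_1$ and $n$ states $s_2$. Afterwards it stays at $s_3$. Both agents' weights on model 3 then tend to one, so $Z_t-D_t(3)\to0$. Below, $\alpha\le1/2$, the constants $c,C$ depend only on $\rho$, and $O(1)$ terms are bounded in $T$.

*The rival.* Before $T$, each period multiplies $\nu(3)^2/(\nu(1)\nu(2))$ by
$$\frac{(G-\rho\eta)^2}{G^2-\rho^2\varepsilon^2},\qquad G=\gamma y_t+\rho\in[\tfrac12,\tfrac32].$$
For small $\varepsilon$ this factor is uniformly below one, so $\nu(3)$ decays geometrically.

In each spell, $\ln(\nu(1)/\nu(2))$ moves monotonically by at least $c\varepsilon$ per period. For large $n$, its absolute value therefore exceeds one in at least half of the periods. In all but $O(1)$ of those, $|y_t-\pi_3(\sigma_t)|\ge c\varepsilon$. Hence
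$$\sum_{t\le T}g_t^R(3)\ge c\varepsilon^2T-O(1).$$

*Agent $A$.* No mixture has positive log likelihood on a pair of spells, so (2) gives $\sum_{t\le T}\ln x_t\le C\alpha nT$. Before $T$ we also have
$$\tfrac1{2\alpha}\Delta\ln\big(\mu(1)\mu(2)\big)\ge1/x_t-1-C\alpha,$$
so $\sum_{t\le T}(1/x_t-1)\le C\alpha T+O(1)$. Adding the two bounds gives $\sum_{t\le T}\phi_0(1/x_t)\le C\alpha nT+O(1)$. Therefore
$$\sum_{t\le T}g_t^A(3)\le C\sum_{t\le T}(x_t-1+\eta)^2\le C(\alpha n+\eta^2)T+O(1).$$

After $T$, $\pi_3(\sigma_t)/x_t\in[1,1+2\eta]$, so $g_t^A(3)\le C\eta\,\alpha^{-1}\Delta\ln\mu(3)$. By (3), $-\alpha^{-1}\ln\mu_T(3)\le C\varepsilon T+O(1)$. Thus
$$\sum_{t>T}g_t^A(3)\le C\eta\varepsilon T+O(1).$$

Combining the three estimates with Lemma 1,
$$\limsup_tZ_t\le\big(C\alpha n+C\varepsilon^{5/2}-c\varepsilon^2\big)T+O(1).$$
Choose $\varepsilon$ small and then $n$ large. The coefficient of $T$ is negative for all sufficiently small $\alpha$, and $T$ can be arbitrarily large. ∎

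## References

Bervoets, S., Faure, M., and Renou, L. (2025). Non-Bayesian learning in misspecified models. arXiv:2503.18024.

Blume, L. and Easley, D. (2006). If you're so smart, why aren't you rich? Belief selection in complete and incomplete markets. *Econometrica*, 74:929–966.

Bottazzi, G. and Giachini, D. (2022). Strategically biased learning in market interactions. LEM Working Paper 2022/02.

Bottazzi, G., Giachini, D., and Ottaviani, M. (2023). Market selection and learning under model misspecification. *Journal of Economic Dynamics and Control*, 156:104739.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Dindo, P. and Massari, F. (2020). The wisdom of the crowd in dynamic economies. *Theoretical Economics*, 15:1627–1668.

Epstein, L. G. (2006). An axiomatic model of non-Bayesian updating. *Review of Economic Studies*, 73:413–436.

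Epstein, L. G., Noor, J., and Sandroni, A. (2010). Non-Bayesian learning. *The B.E. Journal of Theoretical Economics*, 10:Article 3.

Massari, F. (2020). On the survival of agents that under-react to information. Working paper, Bocconi University.

Massari, F. (2026). Under-reaction: Irrational behavior or robust response to model misspecification? *Economic Theory*, 81:1229–1253.

Orseau, L., Lattimore, T., and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *Algorithmic Learning Theory*. arXiv:1901.02230.

Pal, S. and Wong, T.-K. L. (2013). Energy, entropy, and arbitrage. arXiv:1308.5376.

Sandroni, A. (2000). Do markets favor agents able to make accurate predictions? *Econometrica*, 68:1303–1341.

Wong, T.-K. L. (2015). Optimization of relative arbitrage. *Annals of Finance*, 11:345–382.
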